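\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Exact Splitting of Subgraph Generated Models\\ into Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In an unweighted subgraph generated model (SUGM), links, triangles and other subgraphs are sampled independently and only their union is kept, so the links of the network are dependent. We ask how many graphs with independent links are needed to assemble such a network exactly. Suppose that each subgraph has at most $K$ links. We show that, for every network size and all generating probabilities, the network can be partitioned into $K$ link-disjoint graphs, each of which is exactly an inhomogeneous Erd\H{o}s--R\'enyi graph with $1/K$ times the original link probabilities. The pieces depend on one another. In the polynomial regime studied by Xu and Parise, large networks need all $K$ pieces whenever a subgraph type with $K$ links is among the most frequent. If single links are frequent enough, fewer pieces suffice: we give a condition for $r\geq2$ pieces whose exponent is optimal over general models. The partition transfers results for independent links to SUGMs, including bounds on convex functionals, matrix Chernoff bounds, and concentration at bounded degree after the links of high-degree nodes are removed.
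\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Much of the theory of large networks assumes that links form independently. Many social ties, however, form in groups. The subgraph generated model (SUGM) of Chandrasekhar and Jackson \cite{CJ} describes this by sampling links, triangles and other small subgraphs independently and superposing them. Xu and Parise \cite{XP} distinguish a \emph{weighted} SUGM, which records how many times each link was generated, from the \emph{unweighted} SUGM, which records only whether it was generated. They prove concentration of the adjacency matrix for both. The unweighted case needs separate tools and an extra assumption, because taking a union is not linear.

There is an elementary way to see the difference. Suppose that each subgraph has at most $K$ links, and hand its $c$-th link to the $c$-th of $K$ layers. Every layer has independent entries, and the layers add up to the weighted adjacency matrix. In the unweighted model the layers overlap, so their sum overcounts. Deleting the duplicates generally creates dependence within a layer. This suggests a question about the model itself: \emph{can an unweighted SUGM be partitioned into a bounded number of graphs that each have exactly independent links, and how many are needed?}

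\subsection{Contributions}

Our first result is that $K$ pieces always suffice (Theorem~\ref{thm:split}). If $Q$ is the expected adjacency matrix, each piece can be taken to be the independent-link graph with mean $Q/K$. Nothing is assumed about the size of the network, the probabilities, or the way the subgraphs overlap. For example, a union of uniformly sampled random triangles with link density $q$ is a link-disjoint union of three copies of $G(n,q/3)$, for every $n$ and $q$. The theorem also characterizes the unequal shares that are achievable for all generating probabilities. The main step is to show that such partitions can be glued under independent unions.

Our second result concerns $r<K$ pieces. Suppose that links also form on their own with probability at least $a$. Then $r\geq2$ pieces suffice if, for every $k>r$, the total probability of the $k$-link subgraphs through any pair of nodes is a small enough multiple of $a^{\lceil k/r\rceil}$ (Theorem~\ref{thm:few}). Over general models this exponent cannot be lowered. The proof constructs a partition with signed probabilities and shows that the single links make them nonnegative.

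Third, we study large networks under the polynomial scaling assumptions of \cite{XP} (Theorem~\ref{thm:regime}). There, $K$ pieces are necessary whenever a type with $K$ links is among the most frequent. For models of links and one further type with $k>r$ links, we find the threshold exponent for $r\geq2$ pieces when $r$ divides $k$. When $r$ does not divide $k$, our two bounds on this exponent leave a gap.

We have not found the partition question in the literature, but there are several related comparisons with independent variables. Janson \cite{Janson} covers a dependent family by independent subfamilies that are fixed in advance. For uniform random triangles this takes at least $n-1$ subfamilies, since any two pairs sharing a node are correlated. The links of a SUGM form a read-$K$ family, so they obey Finner's inequality \cite{Finner} and the tail bounds of \cite{GLSS}. These control products and sums of functions of single links, and Section~\ref{sec:examples} shows that read-$K$ families need not split into $K$ pieces. Keeping one link of each subgraph, as in the layers above, is a known device; see for example \cite{Pelekis}.

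Unions of independent random sets are studied as Poisson representable processes by Forsstr\"om, Gantert and Steif \cite{FGS} and by Spinka \cite{Spinka}, who compare them with product measures from below and from above. Spinka also uses singletons to absorb larger sets, under a condition that resembles ours with exponent $k$ in place of $\lceil k/r\rceil$. Bresler, Guo and Polyanskiy \cite{BGP} map a uniform model of links and triangles back to its Erd\H{o}s--R\'enyi layer by deleting links. These couplings add or discard links, whereas ours assigns every link to exactly one piece. The word ``splitting'' is borrowed from Holroyd, Lyons and Soo \cite{HLS}, who split a process that is already Poisson.

\subsection{Article Structure}

Section~\ref{sec:model} defines the model and its splittings. Section~\ref{sec:theory} states the theorems and outlines their proofs. Section~\ref{sec:app} gives applications, Section~\ref{sec:examples} works through examples, and Section~\ref{sec:discussion} lists what remains open. Notation is collected in Appendix~A and the proofs are in Appendix~B.

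\section{The Model and Its Splittings}\label{sec:model}

Let $E$ be the set of unordered pairs of $n$ nodes. We identify a graph with its set of links in $E$.

\begin{itemize}
\item \textbf{Unweighted subgraph generated model (uSUGM).}
Let $\cS$ be a finite family of nonempty subsets of $E$, with repetitions allowed. Each $S\in\cS$ is generated independently with probability $p_S\in[0,1]$, and $G$ is the union of the generated subgraphs. We write $A_u$ for its adjacency matrix and set
\[
Q:=\EE A_u,\qquad q_e:=\Pr[e\in G]=1-\prod_{S\ni e}(1-p_S),\qquad K:=\max_{S\in\cS}|S|.
\]
In the notation of \cite{XP}, $\cS$ consists of the subgraphs $g_t(L)$, where $t$ is a type and $L$ is an ordered list of nodes.

\item \textbf{Splitting.}
An \emph{$r$-splitting} of a random graph $G$ is a tuple $(B_1,\dots,B_r)$ of pairwise link-disjoint random graphs whose union has the law of $G$, such that each $B_c$ has mutually independent links. The \emph{splitting number} $s(G)$ is the least such $r$.

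\item \textbf{Shares.}
Let $\theta_e=(\theta_{e,1},\dots,\theta_{e,r})$ be a probability vector for each $e\in E$. A \emph{$\theta$-splitting} is an $r$-splitting with $\Pr[e\in B_c]=\theta_{e,c}q_e$ for all $e$ and $c$. It is \emph{balanced} if $\theta_{e,c}=1/r$ throughout. In that case each piece has the law $G(n,Q/r)$ of the independent-link graph with mean $Q/r$.
\end{itemize}

The pieces are allowed to depend on one another. This is unavoidable, since a union of mutually independent pieces would itself have independent links.

We encode a partition as a \emph{coloring} $\sigma:E\to\{0,1,\dots,r\}$. Here $B_c=\sigma^{-1}(c)$, the value $0$ marks an absent link, and $\supp\sigma:=\{e:\sigma_e\neq0\}$. A probability distribution $\nu$ on colorings is a $\theta$-splitting of $G$ if and only if, for all $F\subseteq E$ and $1\le c\le r$,
\begin{align}
\sum_{\sigma:\ \supp\sigma=F}\nu(\sigma)&=\Pr[G=F],\tag{S1}\label{S1}\\
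\sum_{\sigma:\ F\subseteq\sigma^{-1}(c)}\nu(\sigma)&=\prod_{e\in F}\theta_{e,c}q_e.\tag{S2}\label{S2}
\end{align}
Indeed, by inclusion--exclusion, \eqref{S2} says that the image of $\nu$ under $\sigma\mapsto\sigma^{-1}(c)$ is the required product law. We call any real-valued $\nu$ that satisfies \eqref{S1} and \eqref{S2} a \emph{signed $\theta$-splitting}.

\section{Splitting Theory}\label{sec:theory}

\subsection{Arbitrary Generating Probabilities}

\begin{theorem}\label{thm:split}
Every uSUGM has a balanced $r$-splitting for each $r\geq K$. In particular, it is a link-disjoint union of $K$ random graphs, each with law $G(n,Q/K)$.

More generally, fix $\cS$ and shares $\theta$. A $\theta$-splitting exists for every choice of the probabilities $(p_S)$ if and only if
\begin{equation}\label{eq:packing}
\sum_{e\in S}\theta_{e,c}\leq1\qquad\text{for all }S\in\cS\text{ and }1\le c\le r.
\end{equation}
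\end{theorem}

The proof has two steps. We first split a single subgraph. Giving its links distinct colors makes each color class negatively correlated. Coloring them independently makes each class positively correlated, because the links appear together. A suitable mixture of the two rules gives exact independence.

\begin{lemma}\label{lem:one}
Let $G=S$ with probability $p$ and $G=\emptyset$ otherwise. If $\sum_{e\in S}\theta_{e,c}\le1$ for every $c$, then $G$ has a $\theta$-splitting.
\end{lemma}

We then lay one colored graph over another. Suppose that the lower graph $G'$ has coloring $\sigma'$ and link probabilities $q'_e$, and that the upper graph $G''$ has coloring $\sigma''$. Independently for each $e$, draw the new color from
\begin{equation}\label{eq:kernel}
\kappa_e(\,\cdot\mid\sigma'_e,\sigma''_e):=
\begin{cases}
\delta_{\sigma'_e}&\text{if }\sigma''_e=0,\\
q'_e\,\theta_e+(1-q'_e)\,\delta_{\sigma''_e}&\text{if }\sigma''_e\neq0.
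\end{cases}
\end{equation}
Thus a link of the upper graph erases the color below it. With probability $q'_e$ it also gives up its own color and takes a fresh one. The fresh colors restore to each class exactly what the erasure removed. For real-valued functions $\nu',\nu''$ on colorings, put
\[
(\nu'\star\nu'')(\sigma):=\sum_{\sigma',\sigma''}\nu'(\sigma')\,\nu''(\sigma'')\prod_{e\in E}\kappa_e(\sigma_e\mid\sigma'_e,\sigma''_e).
\]

\begin{lemma}[Gluing]\label{lem:glue}
Let $G'$ and $G''$ be independent random graphs with signed $\theta$-splittings $\nu'$ and $\nu''$. Then $\nu'\star\nu''$ is a signed $\theta$-splitting of $G'\cup G''$. It is nonnegative if $\nu'$ and $\nu''$ are.
\end{lemma}

Adding the subgraphs one at a time gives the splitting of Theorem~\ref{thm:split}. The details are in Appendix~\ref{app:split}.

\subsection{Fewer Pieces When Single Links Are Frequent}

If a subgraph has more than $r$ links, two of them must share a color. The resulting correlation can be canceled by the colors of links that formed on their own. Let
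\[
a_e:=1-\prod_{S\in\cS:\ S=\{e\}}(1-p_S)
\]
be the probability that $e$ is generated as a single link.

\begin{theorem}\label{thm:few}
Let $r\geq2$ and $a\in(0,1]$. Suppose that $a_e\geq a$ for every pair $e$ that lies in a subgraph with more than $r$ links, and that
\begin{equation}\label{eq:few}
\sum_{S\ni e,\ |S|>r}p_S\left(\frac{3r}{a}\right)^{\lceil|S|/r\rceil}\leq\frac1{144r}\qquad\text{for every }e\in E.
\end{equation}
Then the uSUGM has a balanced $r$-splitting.
\end{theorem}

Section~\ref{sec:examples} shows that the exponent $\lceil|S|/r\rceil$ is optimal. For the proof, we color each large subgraph as evenly as possible and repair the color classes with a signed correction. Below, $\delta_0$ is the point mass at the zero coloring.

\begin{lemma}\label{lem:signed}
Let $G=S$ with probability $p$ and $G=\emptyset$ otherwise. Let $r\geq2$, $j=\lceil|S|/r\rceil$ and $\Lambda\geq2$, and assume $p\Lambda^j\leq1$. Then $G$ has a balanced signed splitting with $r$ colors of the form
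\[
(1-p)\,\delta_0+p\,\omega+\gamma .
\]
Here $\omega$ is a probability distribution on colorings with support $S$, the signed measure $\gamma$ is carried by colorings whose support is a nonempty subset of $S$, and
\begin{equation}\label{eq:gamma}
\sum_\tau|\gamma(\tau)|\,\Lambda^{|\supp\tau|}\leq8rp\,\Lambda^j.
\end{equation}
\end{lemma}

We glue these signed splittings together and glue the single links on top. To see that the result is nonnegative we use a criterion of a standard kind from the theory of polymer expansions \cite{KP,ScottSokal}. We prove the version that we need.

\begin{lemma}\label{lem:positive}
Let $\cI$ be a finite set of items and $V$ a finite set of sites. Each item $i$ has a weight $w_i\in\RR$ and a nonempty set of sites $V_i\subseteq V$. For $v\in V$, let $\cI_v:=\{i:v\in V_i\}$, and let $\phi_v$ be a function on the subsets of $\cI_v$ with $\phi_v(\emptyset)=1$ and $|\phi_v|\leq L_v$. If
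\begin{equation}\label{eq:polymer}
\sum_{i\in\cI_v}|w_i|\prod_{v'\in V_i}(3L_{v'})\leq\frac13\qquad\text{for every }v\in V,
\end{equation}
then
\[
\sum_{I\subseteq\cI}\ \prod_{i\in I}w_i\prod_{v\in V}\phi_v(I\cap\cI_v)>0.
\]
\end{lemma}

The two lemmas and Theorem~\ref{thm:few} are proved in Appendices~\ref{app:signed}--\ref{app:few}.

\subsection{The Splitting Number in the Polynomial Regime}

We now let $n$ grow. Fix a finite set $T$ of types, where type $t$ has $m_t$ nodes and $k_t\geq1$ links. Its copy on an ordered list $L$ of $m_t$ distinct nodes is generated with probability $p(t,L)$. We use two assumptions from \cite{XP}, with their labels. All constants in them are positive and independent of $n$.

\begin{itemize}
\item[(A5)] Each $p(t,L)$ is zero or lies in $[l_tn^{-h_t},u_tn^{-h_t}]$, where $m_t-2<h_t<m_t-1$.
\item[(A6)] The lists with $p(t,L)>0$ make up at least a fraction $\xi_t$ of all lists, and at least a fraction $\xi_t$ of the lists containing any two given nodes.
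\end{itemize}

Set
\[
\beta_t:=h_t-m_t+2\in(0,1),\qquad\beta:=\min_{t\in T}\beta_t.
\]
The expected number of generated subgraphs of type $t$ is $\Theta(n^{2-\beta_t})$, so the most frequent types are those with $\beta_t=\beta$.

\begin{theorem}\label{thm:regime}
Assume (A5) and (A6), and fix $r\geq1$. The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $r\beta_t<k_t\beta$ for some type $t$, then $G$ has no $r$-splitting, balanced or not.
\item Suppose that $r\geq2$, that $T$ contains the single-link type $\ell$, and that $\beta_t>\lceil k_t/r\rceil\beta_\ell$ for every type with $k_t>r$. Then $G$ has a balanced $r$-splitting.
\end{enumerate}
\end{theorem}

Part 2 follows from Theorem~\ref{thm:few}. For part 1, we show that an $r$-splitting bounds the exponential moments of the number of links, and that dense packings of subgraphs of type $t$ violate this bound. See Appendix~\ref{app:regime}.

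\begin{corollary}\label{cor:regime}
Assume (A5) and (A6). The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If some type has $k_t=K$ and $\beta_t=\beta$, then $s(G)=K$. This includes every model with a single type.
\item Let $T=\{\ell,t\}$ consist of single links and one other type, and let $r$ divide $k_t$ with $2\leq r<k_t$. Then $s(G)\leq r$ if $\beta_t>(k_t/r)\beta_\ell$, and $s(G)>r$ if $\beta_t<(k_t/r)\beta_\ell$.
\end{enumerate}
\end{corollary}

\section{Application to Spectra, Centrality Measures and Packings}\label{sec:app}

By Theorem~\ref{thm:split}, any event that is likely for $G(n,Q/K)$ is likely to hold for all $K$ pieces at once, by a union bound. We give four consequences, proved in Appendix~\ref{app:app}. None of them uses (A5) or (A6).

\begin{corollary}[Convex functionals]\label{cor:convex}
Let $B$ be the adjacency matrix of $G(n,Q/K)$. For every real convex function $\Phi$ on symmetric matrices,
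\[
\EE\,\Phi(A_u)\leq\EE\,\Phi(KB).
\]
In particular, $\EE\norm{A_u-Q}\leq K\,\EE\norm{B-Q/K}$ for every norm.
\end{corollary}

\begin{corollary}[Matrix Chernoff bound]\label{cor:chernoff}
Let $(H_e)$ be positive semidefinite $m\times m$ matrices with $\sum_eq_eH_e=I$ and $\norm{H_e}_2\leq R$ whenever $q_e>0$. For $\delta\in(0,1)$,
\[
\Pr\Big[\Big\|\sum_{e\in G}H_e-I\Big\|_2>\delta\Big]\leq2Km\exp\Big(-\frac{\delta^2}{3KR}\Big).
\]
Suppose in particular that the weighted graph $Q$ is connected, and let $R$ be the largest effective resistance in it across a pair with $q_e>0$. Then the Laplacians satisfy $(1-\delta)L_Q\preceq L_G\preceq(1+\delta)L_Q$ with probability at least $1-2Kn\exp(-\delta^2/(3KR))$.
\end{corollary}

The centrality results of \cite{XP} assume polynomially growing degrees. With the splitting, constant degrees can be treated once the links of the few high-degree nodes are removed. As in \cite{XP}, degree, eigenvector and Katz centrality are
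\[
c^d(X)=X\mathbf1,\qquad c^e(X)=\sqrt n\,v_1(X),\qquad c^k_\alpha(X)=(I-\alpha X)^{-1}\mathbf1,
\]
where $v_1(X)$ is a nonnegative unit eigenvector for the largest eigenvalue.

\begin{corollary}[Centrality at bounded degree]\label{cor:centrality}
Let $d:=n\max_eq_e>0$ and $\Delta:=\norm Q_\infty$. Obtain $A'$ from $A_u$ by deleting all links at nodes of degree greater than $2d$. There is an absolute constant $C$ such that, with probability at least $1-K/n-K\exp(-2n/3)$,
\[
\norm{A'-Q}_2\leq CK\sqrt d.
\]
Put $\bar A=A'/\Delta$, $\bar Q=Q/\Delta$ and $\varepsilon=CK\sqrt d/\Delta$. On the same event, $\frac1n\norm{c(\bar A)-c(\bar Q)}_1$ is at most
\begin{enumerate}
\item $\varepsilon$ for degree centrality;
\item $2^{3/2}\varepsilon/g$ for eigenvector centrality, if $g:=\lambda_1(\bar Q)-\lambda_2(\bar Q)>0$;
\item $2\alpha\varepsilon/g_\alpha^2$ for Katz centrality with $\alpha>0$, if $g_\alpha:=1-\alpha\lambda_1(\bar Q)\geq2\alpha\varepsilon$.
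\end{enumerate}
\end{corollary}

When $\Delta$ is comparable to $d$, we have $\varepsilon=O(K/\sqrt d)$ uniformly in $n$. The last consequence is combinatorial and uses that the pieces are disjoint.

\begin{corollary}[Hamilton cycles]\label{cor:hamilton}
Let $K$ and $\eta>0$ be fixed. Suppose that all pairs have the same link probability $q=q(n)$, with $nq/\ln n\to\infty$. Then, with probability tending to one, $G$ contains at least $(1-\eta)nq/2$ link-disjoint Hamilton cycles.
\end{corollary}

\section{Examples}\label{sec:examples}

The first two examples assume (A5), (A6) and large $n$. In both, $s(G)\geq2$. Indeed, if two pairs $e,f$ lie in a common subgraph of positive probability, then
\[
\Pr[e,f\notin G]=(1-q_e)(1-q_f)\prod_{S\ni e,f}(1-p_S)^{-1}>(1-q_e)(1-q_f).
\]

\begin{itemize}
\item \textbf{Links and triangles.}
Theorems~\ref{thm:split} and~\ref{thm:regime} give $s(G)=3$ if $\beta_\triangle<\frac32\beta_\ell$, and $s(G)=2$ if $\beta_\triangle>2\beta_\ell$. The uniform and block models simulated in \cite{XP} have $\beta_\ell=0.65$ and $\beta_\triangle=0.4$, so their splitting number is three.

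\item \textbf{Links and four-cycles.}
Here $s(G)=2$ if $\beta_\square>2\beta_\ell$, and $s(G)\geq3$ if $\beta_\square<2\beta_\ell$. All four pieces are needed if $\beta_\square<\frac43\beta_\ell$.

\item \textbf{One subgraph and its links.}
Let $S$ have $k>r\geq2$ links and probability $p\leq a$, and let each of its links also form on its own with probability $a$. Put $j=\lceil k/r\rceil$. If $S\subseteq G$, some piece of an $r$-splitting contains $j$ links of $S$. Since $q_e\leq2a$, an $r$-splitting can exist only if
\[
p\leq r\binom kj(2a)^j.
\]
By Theorem~\ref{thm:few}, one exists if $p\leq(a/(3r))^j/(144r)$. For fixed $k$ and $r$, the threshold is therefore of order $a^{\lceil k/r\rceil}$.

\item \textbf{The complement of a SUGM.}
On three nodes, generate each of the three two-link paths with probability $1-\eta$, where $0<\eta<1/6$. Let $\bar G$ be the complement of $G$. Its links form a read-$2$ family, since each independent choice affects two of them. Each link of $\bar G$ has probability $\eta^2$, and all three are present with probability $\eta^3$. In that event, one piece of a $2$-splitting would contain two links, which has probability at most $6\eta^4<\eta^3$. So $\bar G$ has no $2$-splitting, and Theorem~\ref{thm:split} does not extend to all read-$K$ families.
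\end{itemize}

\section{Discussion and Future Work}\label{sec:discussion}

A uSUGM whose subgraphs have at most $K$ links consists exactly of $K$ coupled independent-link graphs. This number is optimal in general and can drop when single links are frequent. The proofs of Theorems~\ref{thm:split} and~\ref{thm:few} use no graph structure, so they also apply to directed links and to hyperedges.

We have not determined the splitting number throughout the polynomial regime. The simplest open case is that of links and triangles with $\frac32\beta_\ell\leq\beta_\triangle\leq2\beta_\ell$, where it is two or three. A second question is algorithmic. The splitting of Theorem~\ref{thm:split} is easy to sample given the generated subgraphs, but we do not know when it can be sampled efficiently from the observed network alone.

\appendices

\section{Notation}

We write $\delta_x$ for the point mass at $x$ and $\ind{\cdot}$ for an indicator. For matrices, $\norm\cdot_2$ is the spectral norm, $\norm\cdot_\infty$ is the largest absolute row sum, and $\preceq$ is the semidefinite order. Eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ are listed in decreasing order. Empty products equal one. In Appendix~\ref{app:regime}, the positive constants $C,C',b,b',\delta$ may depend on the types, on $r$, and on the constants in (A5) and (A6), but not on $n$.

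\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:split}}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
If $p=0$ there is nothing to prove. If $p=1$, color the links of $S$ independently with laws $\theta_e$. Assume now that $0<p<1$.

The matrix $(\theta_{e,c})_{e\in S,\,1\le c\le r}$ has row sums $1$ and column sums at most $1$. Hence $|S|\leq r$, and adding $r-|S|$ equal rows makes the matrix doubly stochastic. By the Birkhoff--von Neumann theorem, there is a random injective map $\rho:S\to\{1,\dots,r\}$ with $\Pr[\rho_e=c]=\theta_{e,c}$.

With probability $1-p$, output the zero coloring. Otherwise draw $\rho$ and, independently, a number $u\in[0,p]$ with density
\[
\frac{1-p}{p\,(1-u)^2}.
\]
Each $e\in S$ then independently takes a fresh color with law $\theta_e$ with probability $u$, and keeps the color $\rho_e$ with probability $1-u$. Condition \eqref{S1} is clear.

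Let $F\subseteq S$ have $m\geq1$ links. Since $\rho$ is injective, all of $F$ can have color $c$ only if at most one of its links keeps its color from $\rho$. Given that $S$ is generated and given $u$, the probability that $F\subseteq B_c$ is therefore
\[
\big(u^m+mu^{m-1}(1-u)\big)\prod_{e\in F}\theta_{e,c}.
\]
Now
\[
\int_0^p\frac{1-p}{(1-u)^2}\big(u^m+mu^{m-1}(1-u)\big)\,du=(1-p)\left[\frac{u^m}{1-u}\right]_0^p=p^m.
\]
Thus $\Pr[F\subseteq B_c]=\prod_{e\in F}\theta_{e,c}\,p$. For $F\not\subseteq S$, both sides of \eqref{S2} vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Under \eqref{eq:kernel}, $\supp\sigma=\supp\sigma'\cup\supp\sigma''$ with probability one. So \eqref{S1} for $\nu'$ and $\nu''$ gives \eqref{S1} for $\nu'\star\nu''$.

Fix $F$ and $c$. The left side of \eqref{S2} equals
\[
\sum_{\sigma''}\nu''(\sigma'')\sum_{\sigma'}\nu'(\sigma')\prod_{e\in F}\kappa_e(c\mid\sigma'_e,\sigma''_e).
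\]
Fix $\sigma''$. If $\sigma''_e=0$, the factor for $e$ is $\ind{\sigma'_e=c}$. If $\sigma''_e\neq0$, it is $q'_e\theta_{e,c}+(1-q'_e)\ind{\sigma''_e=c}$, which does not involve $\sigma'$. Apply \eqref{S2} for $\nu'$ to the set $F\setminus\supp\sigma''$. The two cases then take the same form, and the inner sum is
\[
\prod_{e\in F}\big(q'_e\theta_{e,c}+(1-q'_e)\ind{\sigma''_e=c}\big).
\]
Expand this product and apply \eqref{S2} for $\nu''$. With $q''_e=\Pr[e\in G'']$, the result is
\[
\prod_{e\in F}\theta_{e,c}\big(q'_e+(1-q'_e)q''_e\big)=\prod_{e\in F}\theta_{e,c}\Pr[e\in G'\cup G''].
\]
This proves \eqref{S2}. The claim about nonnegativity follows from $\kappa_e\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Assume \eqref{eq:packing}. The uSUGM is a union of independent one-subgraph models, and each of these has a $\theta$-splitting by Lemma~\ref{lem:one}. Lemma~\ref{lem:glue} and induction on $|\cS|$ give a $\theta$-splitting of $G$. Balanced shares satisfy \eqref{eq:packing} when $r\geq K$.

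Conversely, fix $S$ and $c$. Give $S$ probability $p$ and all other subgraphs probability zero. A $\theta$-splitting satisfies
\[
1-\prod_{e\in S}(1-\theta_{e,c}\,p)=\Pr[B_c\neq\emptyset]\leq p.
\]
Dividing by $p$ and letting $p\to0$ gives \eqref{eq:packing}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signed}}\label{app:signed}

\begin{proof}
Let $k=|S|$. Let $\omega$ be uniform on the colorings with support $S$ that use each color at most $j$ times. Such colorings exist because $rj\geq k$. The measure $(1-p)\delta_0+p\,\omega$ satisfies \eqref{S1}. By symmetry, all its color classes have the same law $\mu$ on subsets of $S$, and each link of $S$ lies in a given class with probability $p/r$.

Let $\pi$ be the product law on subsets of $S$ with parameter $p/r$, and put $\zeta=\pi-\mu$. Then $\sum_F\zeta(F)=0$, and $\sum_{F\ni e}\zeta(F)=0$ for each $e$. Define
\[
D_F:=\delta_F-\sum_{e\in F}\delta_{\{e\}}+(|F|-1)\delta_\emptyset.
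\]
The identities for $\zeta$ give $\sum_F\zeta(F)D_F=\zeta$. Since $D_F=0$ for $|F|\leq1$,
\begin{equation}\label{eq:zeta}
\zeta=\sum_{|F|\geq2}\zeta(F)D_F.
\end{equation}

We next realize $D_F$ in every color class without changing the uncolored graph. Write $F=\{e_1,\dots,e_m\}$ and $F_i=\{e_1,\dots,e_i\}$. For $2\leq i\leq m$, define two colorings with support $F_i$. The coloring $\tau_{i,c}$ gives all of $F_i$ the color $c$. The coloring $\tau'_{i,c}$ gives $F_{i-1}$ the color $c$ and gives $e_i$ the next color in cyclic order, which differs from $c$ because $r\geq2$. Set
\[
\gamma_F:=\sum_{i=2}^m\sum_{c=1}^r\big(\delta_{\tau_{i,c}}-\delta_{\tau'_{i,c}}\big).
\]
The image of $\gamma_F$ under $\sigma\mapsto\supp\sigma$ is zero. For any fixed color $c$, its image under $\sigma\mapsto\sigma^{-1}(c)$ is
\[
\sum_{i=2}^m\Big(\delta_{F_i}+(r-1)\delta_\emptyset-\delta_{F_{i-1}}-\delta_{\{e_i\}}-(r-2)\delta_\emptyset\Big)=D_F.
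\]
Let $\gamma:=\sum_{|F|\geq2}\zeta(F)\gamma_F$. By \eqref{eq:zeta}, adding $\gamma$ preserves \eqref{S1} and changes the law of each color class from $\mu$ to $\pi$. This gives a balanced signed splitting.

It remains to prove \eqref{eq:gamma}. Since $\sum_{i=2}^m\Lambda^i\leq2\Lambda^m$, its left side is at most
\[
4r\sum_{|F|\geq2}\big(\mu(F)+\pi(F)\big)\Lambda^{|F|}.
\]
The measure $\mu$ gives mass at most $p$ to nonempty sets, and these have size at most $j$. Its contribution to the sum is thus at most $p\Lambda^j$. For $\pi$, put $y=kp\Lambda/r$. Since $j\leq\Lambda^{j-1}$, we have $y\leq jp\Lambda\leq p\Lambda^j\leq1$. Hence
\[
\sum_{|F|\geq2}\pi(F)\Lambda^{|F|}\leq\sum_{m\geq2}\frac{y^m}{m!}\leq y\leq p\Lambda^j.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:positive}}\label{app:positive}

\begin{proof}
Let $W(I)$ be the summand indexed by $I$, and let $V(I)=\bigcup_{i\in I}V_i$. Then $W(I\cup I')=W(I)W(I')$ whenever $V(I)\cap V(I')=\emptyset$. Call two items adjacent if they share a site. A \emph{cluster at $v$} is a connected set $I$ of items with $v\in V(I)$. Put $y_i=|w_i|\prod_{v\in V_i}(2L_v)$. Since $L_v\geq1$,
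\begin{equation}\label{eq:Wy}
2^{|V(I)|}\,|W(I)|\leq\prod_{i\in I}y_i.
\end{equation}

Let $s_m(v)$ be one plus the sum of $\prod_{i\in I}y_i$ over clusters at $v$ with at most $m$ items. We claim that $s_m(v)\leq3/2$ for all $m$ and $v$. This is clear for $m=0$. Consider a cluster $I$ at $v$ with at most $m+1$ items, and let $J=I\cap\cI_v$. The components of $I\setminus J$ have at most $m$ items each. Their site sets are disjoint and each meets $V(J)$, so they are clusters at distinct sites of $V(J)$. The set $J$ and these clusters determine $I$. By induction and \eqref{eq:polymer},
\[
s_{m+1}(v)\leq\sum_{J\subseteq\cI_v}\prod_{i\in J}y_i\prod_{v'\in V(J)}s_m(v')
\leq\prod_{i\in\cI_v}\big(1+y_i(3/2)^{|V_i|}\big)\leq\exp(1/3)<\frac32.
\]
This proves the claim. With \eqref{eq:Wy}, it shows that
\begin{equation}\label{eq:half}
\sum_{I\text{ cluster at }v}2^{|V(I)|}\,|W(I)|\leq\frac12.
\end{equation}

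For $U\subseteq V$, let $Z(U)=\sum_{I:\,V(I)\subseteq U}W(I)$, so that $Z(\emptyset)=1$. We show by induction on $|U|$ that $Z(U)\geq\frac12Z(U\setminus\{v\})>0$ for all $v\in U$. Separating the component that covers $v$ gives
\[
Z(U)=Z(U\setminus\{v\})+\sum_{\substack{I\text{ cluster at }v\\V(I)\subseteq U}}W(I)\,Z(U\setminus V(I)).
\]
By the induction hypothesis, $0<Z(U\setminus V(I))\leq2^{|V(I)|}Z(U\setminus\{v\})$. Now \eqref{eq:half} completes the induction, and so $Z(V)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}\label{app:few}

\begin{proof}
Let $\cL$ be the family of subgraphs with more than $r$ links, and let $E_0$ be their union. It suffices to treat the model formed by $\cL$ and the single links in $E_0$. Every other subgraph has at most $r$ links and can be added afterwards by Lemmas~\ref{lem:one} and~\ref{lem:glue}.

\emph{Step 1: a signed splitting.}
Put $\Lambda=3r/a$ and $j_S=\lceil|S|/r\rceil$. By \eqref{eq:few}, each $S\in\cL$ has $p_S\Lambda^{j_S}\leq1/(144r)$, and in particular $p_S\leq1/2$. Lemma~\ref{lem:signed} gives a balanced signed splitting
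\[
\nu_S=p_S\,\omega_S+\big((1-p_S)\delta_0+\gamma_S\big).
\]
Glue these one after another. Last, glue on the single links, colored independently and uniformly. By Lemma~\ref{lem:glue}, the result $\nu$ is a balanced signed splitting. We must show that $\nu(\sigma)\geq0$ for each coloring $\sigma$ supported in $E_0$.

Fix $\sigma$. Gluing acts separately on each pair, so
\begin{equation}\label{eq:nu}
\nu(\sigma)=\sum_{(\tau^S)_{S\in\cL}}\ \prod_{S\in\cL}\nu_S(\tau^S)\prod_{e\in E_0}f_e\big((\tau^S_e)_{S\ni e}\big).
\end{equation}
Here $f_e\in[0,1]$ is the probability that the successive rules \eqref{eq:kernel} at $e$, including the last one for the single link, produce $\sigma_e$. If the single link at $e$ is generated, the final color of $e$ is uniform. The final value is zero exactly when all inputs at $e$ are zero. Hence
\begin{equation}\label{eq:f}
\begin{aligned}
&a/r\leq f_e\leq1&&\text{if }\sigma_e\neq0,\\
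&f_e=(1-a_e)\,\ind{\tau^S_e=0\text{ for all }S\ni e}&&\text{if }\sigma_e=0.
\end{aligned}
\end{equation}

\emph{Step 2: conditioning on the positive terms.}
In \eqref{eq:nu}, expand each $\nu_S$ into the two terms displayed in Step 1. Fix the subgraphs that take the term $p_S\omega_S$, and fix their colorings. These choices have nonnegative weight. If $\cL'$ is the family of remaining subgraphs, it is therefore enough to show that
\[
Z:=\sum_{(\tau^S)_{S\in\cL'}}\ \prod_{S\in\cL'}\big((1-p_S)\delta_0+\gamma_S\big)(\tau^S)\prod_{e\in E_0}f_e\ \geq\ 0.
\]
Let $f_e^0$ be the value of $f_e$ when $\tau^S=0$ for all $S\in\cL'$. In both cases of \eqref{eq:f},
\[
0\leq f_e\leq(r/a)\,f_e^0.
\]
If some $f_e^0$ vanishes, then $Z=0$. Assume that none does.

\emph{Step 3: positivity.}
We apply Lemma~\ref{lem:positive}. The sites are the pairs in $E_0$ and the members of $\cL'$. The items are the pairs $i=(S,\tau)$ with $S\in\cL'$ and $\gamma_S(\tau)\neq0$, and
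\[
w_i=\frac{\gamma_S(\tau)}{1-p_S},\qquad V_i=\supp\tau\cup\{S\}.
\]
At a site $S$, take $\phi_S(I)=\ind{|I|\leq1}$ and $L_S=1$. This allows at most one item for each subgraph. At a site $e$, take $L_e=r/a$, and let $\phi_e(I)=0$ if $I$ contains two items for the same subgraph. Otherwise let $\phi_e(I)=f_e/f_e^0$, evaluated with $\tau^S_e=\tau_e$ for $(S,\tau)\in I$ and with $\tau^S_e=0$ for the other $S\in\cL'$. With these choices, the sum in Lemma~\ref{lem:positive} equals
\[
Z\Big/\Big(\prod_{e\in E_0}f_e^0\prod_{S\in\cL'}(1-p_S)\Big).
\]
By \eqref{eq:gamma}, the items for one subgraph $S$ contribute at most
\[
2\cdot3\sum_\tau|\gamma_S(\tau)|\,\Lambda^{|\supp\tau|}\leq48r\,p_S\Lambda^{j_S}
\]
to the left side of \eqref{eq:polymer}. A site $e$ receives contributions only from subgraphs containing $e$, and a site $S$ only from $S$. So \eqref{eq:few} implies \eqref{eq:polymer}, and $Z>0$.
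\end{proof}

\subsection{Proofs of Theorem~\ref{thm:regime} and Corollary~\ref{cor:regime}}\label{app:regime}

\begin{proof}[Proof of Theorem~\ref{thm:regime}]
\emph{Part 1.} Let $N=|G|$, and suppose that $(B_1,\dots,B_r)$ is an $r$-splitting. For $z\geq1$, H\"older's inequality and independence within each piece give
\[
\EE z^N\leq\prod_{c=1}^r\big(\EE z^{r|B_c|}\big)^{1/r}
\leq\prod_{c=1}^r\exp\Big(\frac{z^r-1}r\,\EE|B_c|\Big)=\exp\Big(\frac{z^r-1}r\,\EE N\Big).
\]
By (A5), $\EE N\leq Cn^{2-\beta}$. With $z=n^{\beta/r}$ we obtain
\begin{equation}\label{eq:upper}
\EE z^N\leq\exp(Cn^2).
\end{equation}

Let $t$ satisfy $r\beta_t<k_t\beta$. By (A6), at least $bn^{m_t}$ lists have $p(t,L)>0$. A given pair of nodes lies in at most $m_t^2n^{m_t-2}$ lists. Choose $\delta\in(0,1)$ with $\delta k_tm_t^2\leq b/2$, and let $m=\lfloor\delta n^2\rfloor$. Select $m$ lists of positive probability one at a time, so that their subgraphs are link-disjoint. At each step at least $bn^{m_t}/2$ choices remain. Since $m!\leq n^{2m}$, the number of unordered families obtained is at least $(bn^{m_t-2}/2)^m$.

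For large $n$ we have $p(t,L)\leq1/2$, so
\[
\prod_L(1-p(t,L))\geq\exp\Big(-2\sum_Lp(t,L)\Big)\geq\exp(-C'n^2).
\]
For each family, the event that it is exactly the set of generated lists of type $t$ thus has probability at least $(l_tn^{-h_t})^m\exp(-C'n^2)$. These events are disjoint, and $N\geq k_tm$ on each of them. Therefore
\[
\EE z^N\geq\exp(-C'n^2)\big(b'\,n^{k_t\beta/r-\beta_t}\big)^m.
\]
The exponent $k_t\beta/r-\beta_t$ is positive, so the logarithm of the right side is $\Omega(n^2\ln n)$. This contradicts \eqref{eq:upper} for large $n$.

\emph{Part 2.} By (A5) and (A6), every pair has $a_e\geq a:=l_\ell n^{-\beta_\ell}$. The subgraphs of type $t$ through a given pair have total probability at most $m_t^2u_tn^{-\beta_t}$. The left side of \eqref{eq:few} is thus at most
\[
C\sum_{t:\ k_t>r}n^{\lceil k_t/r\rceil\beta_\ell-\beta_t},
\]
which tends to zero. Theorem~\ref{thm:few} applies for large $n$.
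\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regime}]
For the first claim, part 1 of Theorem~\ref{thm:regime} excludes every $r<K$, and Theorem~\ref{thm:split} gives $r=K$. For the second, part 2 applies when $\beta_t>(k_t/r)\beta_\ell$. If $\beta_t<(k_t/r)\beta_\ell$, then $r<k_t$ gives $r\beta_t<k_t\min\{\beta_\ell,\beta_t\}$. Part 1 then excludes $r$ or fewer pieces.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}\label{app:app}

Throughout, $B_1,\dots,B_K$ is a balanced splitting from Theorem~\ref{thm:split}. We use the same symbols for the adjacency matrices of the pieces, so that $A_u=\sum_cB_c$.

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
By convexity, $\Phi(A_u)\leq\frac1K\sum_c\Phi(KB_c)$. Take expectations. For the second claim, use $\Phi(X)=\norm{X-Q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
We use the following form of the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}. If $X_i$ are independent positive semidefinite $m\times m$ matrices with $\norm{X_i}_2\leq R$ and $\sum_i\EE X_i=\mu I$, then for $\delta\in(0,1)$,
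\[
\Pr\Big[\Big\|\sum_iX_i-\mu I\Big\|_2>\delta\mu\Big]\leq2m\exp\Big(-\frac{\delta^2\mu}{3R}\Big).
\]
Apply it to $\sum_{e\in B_c}H_e$ with $\mu=1/K$. A union bound over $c$ and the triangle inequality give the first claim.

For the Laplacians we follow \cite{SS}. Work on $\mathbf1^\perp$ and take $H_e=L_Q^{-1/2}b_eb_e^\top L_Q^{-1/2}$, where $b_e$ is the signed incidence vector of $e$. Then $\sum_eq_eH_e=I$, and $\norm{H_e}_2$ is the effective resistance across $e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centrality}]
We use a theorem of Le, Levina and Vershynin \cite[Theorem~2.1]{LLV}. Let $B$ be the adjacency matrix of $G(n,P)$ and let $x=n\max_{ij}P_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/x$ nodes. If the weights of the links at these nodes are reduced in any way, and the resulting matrix $B'$ has maximum degree $d'$, then
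\[
\norm{B'-P}_2\leq C_0(\sqrt x+\sqrt{d'}),
\]
where $C_0$ is absolute. For our pieces, $P=Q/K$ and $x=d/K$.

Let $J$ be the set of nodes of degree greater than $2d$ in $G$, and put $m=\lfloor10n/x\rfloor+1$. If $|J|\geq m$, then some set of $m$ nodes has total degree greater than $2xm$ in some piece. For a fixed set and a fixed piece, this total is a sum of independent variables in $[0,2]$ with mean at most $xm$. By the Chernoff bound, it exceeds $2xm$ with probability at most $\exp(-xm/6)$. Also $\binom nm\leq(\mathrm ex/10)^m\leq\exp(xm/10)$. Hence
\[
\Pr[|J|\geq m]\leq K\exp(-xm/15)\leq K\exp(-2n/3).
\]

Suppose that $|J|<m$ and that the conclusion of \cite{LLV} holds for every piece. Delete the links at $J$ from $B_c$ to obtain $B'_c$. Then $B'_c$ has maximum degree at most $2d$, and $A'=\sum_cB'_c$. Therefore
\[
\norm{A'-Q}_2\leq KC_0\big(\sqrt{d/K}+\sqrt{2d}\big)\leq3C_0K\sqrt d.
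\]

With $C=3C_0$, this says that $\norm{\bar A-\bar Q}_2\leq\varepsilon$. The centrality bounds now follow by the perturbation argument of \cite{XP}, using $\frac1n\norm y_1\leq n^{-1/2}\norm y_2$ for $y\in\RR^n$. The degree bound is immediate. The two leading eigenvectors have nonnegative inner product, so \cite[Corollary~1]{YWS} gives $\norm{v_1(\bar A)-v_1(\bar Q)}_2\leq2^{3/2}\varepsilon/g$. For Katz centrality, $\norm{(I-\alpha\bar Q)^{-1}}_2\leq1/g_\alpha$ and $\norm{(I-\alpha\bar A)^{-1}}_2\leq2/g_\alpha$. By the resolvent identity, the two inverses differ in norm by at most $2\alpha\varepsilon/g_\alpha^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamilton}]
Knox, K\"uhn and Osthus \cite{KKO} proved that if $np/\ln n\to\infty$, then $G(n,p)$ contains $(1-\eta)np/2$ link-disjoint Hamilton cycles with probability tending to one. Apply this with $p=q/K$ to each of the $K$ pieces. Cycles in different pieces are link-disjoint.
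\end{proof}

\end{document}
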